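# The Price of Reconfiguration Delay in Heavily Loaded Cloud Networks with Divisible Capacity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang, Llorca, Tulino and Javidi showed that finite reconfiguration delays and costs change neither the capacity region nor the minimum average cost of a cloud network. We determine how far this invariance extends to backlog in their model, where a resource may split its capacity among commodities and each change of the split shuts it down. Consider bounded i.i.d. arrivals with slack $\epsilon$ in the capacity region and reconfiguration delays of at most $\delta$ slots, with $\delta\epsilon$ small. In every network, reconfiguration raises the optimal backlog by only $O\big((\delta\log\frac1{\delta\epsilon})^{1/3}\epsilon^{-2/3}\big)$. This is $o(1/\epsilon)$ whenever $\delta=o(1/\epsilon)$. The bound comes from a centralized policy that knows the arrival distribution and emulates an arbitrary overhead-free policy. The exponent $2/3$ is best possible. For one resource shared by two independent commodities with variances bounded away from zero, the increase is $\Theta(\delta^{1/3}\epsilon^{-2/3})$ if their processing requirements differ, and $\Theta(\delta\log\frac1{\delta\epsilon})$ if they are equal, as on a link. On the same resource, any policy that serves one commodity at a time, including Adaptive DCNC, pays $\Omega(\delta/\epsilon)$.

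## I. Introduction

A cloud network runs chains of service functions on shared processing and transmission resources. Its controller decides how many resource units to activate and how to divide them among commodities. Revising these decisions takes time, during which the affected resource does no work.

Wang, Llorca, Tulino and Javidi [1] added this overhead to the dynamic cloud network control (DCNC) framework of [2]. They showed that the capacity region and the minimum average cost do not depend on it, and proposed the Adaptive DCNC (ADCNC) policy. Both their invariance proof and their policy amortize the overhead by serving commodities in long batches. At distance $\epsilon$ from capacity, batches must last on the order of $\delta/\epsilon$ slots. Since the overhead-free optimal backlog is $O(1/\epsilon)$, batching changes the leading term of the backlog.

It is natural to ask whether this loss is inherent. The control problem in [1] allows a resource to serve several commodities at once at fractional rates. A fixed split needs no reconfiguration but cannot react to the queues, and each reaction costs $\delta$ slots of a resource that has almost no capacity to spare. In this paper we quantify the resulting loss. Write $\ell=\log\frac1{\delta\epsilon}$ and suppose that $\delta\epsilon$ is small. For bounded i.i.d. arrivals, our contributions are the following.

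(i) We prove lower bounds for one resource shared by two independent commodities with variances bounded away from zero. Every policy exceeds the overhead-free optimal backlog by $\Omega(\delta\ell)$. The excess is $\Omega(\delta^{1/3}\epsilon^{-2/3})$ if the processing requirements differ. It is $\Omega(\delta/\epsilon)$ for policies that, like ADCNC, serve one commodity at a time.

(ii) In every cloud network, we show how to emulate any overhead-free policy with cost $h$ and backlog $B$. With $\theta=(\delta\epsilon\ell)^{1/3}$ and bounded reconfiguration costs, the emulation has cost at most $h+O(\theta)$ and backlog at most $(1+\theta)B+O(\theta/\epsilon)$. It is centralized and uses the arrival distribution.

(iii) It follows that reconfiguration adds $O((\delta\ell)^{1/3}\epsilon^{-2/3})$ to the optimal backlog of any network. By (i), this is tight in the worst case up to the factor $\ell^{1/3}$.

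(iv) For the shared resource in (i), we give a feedback policy that uses the arrival rates and matches the first two lower bounds up to constant factors.

Section II sets up the model, and Section III reviews earlier work. Section IV states the lower bounds. Section V presents the emulation policy and its guarantee. Section VI gives the feedback policy and discusses the scope of the results, and Section VII concludes. Proofs are in the Appendix.

*Notation:* $[x]^+=\max\{x,0\}$, $\mathbf 1$ is the all-ones vector, and $\mathbb 1_{\{\cdot\}}$ is an indicator. Vector inequalities hold entrywise. Logarithms are natural. The letters $c$ and $C$ without subscripts denote positive constants that may change from line to line. They never depend on $\epsilon$ or on the reconfiguration overheads.

## II. System Model

We use the model of [1] and call both nodes and links *resources*. Resource $r$ may activate $k\in\{0,\dots,K_r\}$ units, which provide capacity $C_r(k)$ at cost $w_r(k)$ per slot. Both functions are strictly increasing and vanish at $k=0$. Each unit of load costs $e_r\ge0$.

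### A. Service Model

A commodity consists of the packets of one demand at one stage of its service chain. A packet of commodity $i$ uses $\rho_r^{(i)}>0$ units of the capacity of resource $r$, with $\rho_r^{(i)}=1$ on links. A *configuration* of $r$ is a pair $(k,\mu_r)$, where $\mu_r=(\mu_r^{(i)})_i\ge0$ is a vector of flow rates whose load satisfies
$$x_r(\mu):=\sum_i\rho_r^{(i)}\mu_r^{(i)}\le C_r(k).$$
Let $\mathcal M$ be the set of rate vectors $\mu=(\mu_r)_r$ that are feasible when all units are active. It is convex and compact.

### B. Reconfiguration Delay and Cost

Resource $r$ *reconfigures* at slot $t$ if its configuration differs from the one at slot $t-1$. It then pays $\eta_r$ and is unavailable in slots $t,\dots,t+\delta_r-1$. We write $\Delta$ for the collection of all $\delta_r$ and $\eta_r$. The *overhead-free* network has $\Delta=0$. Let $\hat\mu(t)$ be the chosen rate vector with the rates of unavailable resources set to zero.

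### C. Queueing Model

There is a queue for each node and commodity, except that fully processed packets leave at their destination. The vector $Q(t)\in\mathbb R_+^n$ of queue lengths evolves as
$$Q(t+1)=\big[Q(t)-G^{\rm out}\hat\mu(t)\big]^++G^{\rm in}\hat\mu(t)+a(t).\tag{1}$$
The nonnegative matrices $G^{\rm out}$ and $G^{\rm in}$ encode the topology, the service chains and the flow scaling factors. Put $G=G^{\rm out}-G^{\rm in}$. Initially all queues are empty and all resources are idle.

**Assumption 1.** The arrival vectors $a(t)$ are i.i.d. with mean $\lambda$ and entries in $[0,a_{\max}]$.

As in [1, Theorem 2], the arrivals have *slack* $\epsilon>0$ if some $\mu^\epsilon\in\mathcal M$ satisfies $G\mu^\epsilon\ge\lambda+\epsilon\mathbf 1$. We fix $A\ge1$ that bounds $a_{\max}$ and every entry of $G^{\rm out}\mu$ for $\mu\in\mathcal M$.

### D. Problem Formulation

A *policy* chooses the configurations at slot $t$ from the earlier arrivals and independent randomness. The cost $h(t)$ is the sum of $w_r(k_r)+e_rx_r(\mu)$ over the available resources, plus the reconfiguration costs paid at $t$. The average cost and backlog of a policy $\pi$ are
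$$h(\pi)=\limsup_{t\to\infty}\frac1t\sum_{\tau<t}\mathbb E\,h(\tau),\qquad B(\pi)=\limsup_{t\to\infty}\frac1t\sum_{\tau<t}\mathbb E\|Q(\tau)\|_1 .$$

**Definition 1.** Let $B_\Delta^*$ be the infimum of $B(\pi)$ over all policies under overhead $\Delta$. The *price of reconfiguration* is $B_\Delta^*-B_0^*$.

The price is nonnegative, because the overhead-free network can apply the rates $\hat\mu(t)$ of any policy, at no greater cost.

## III. Related Work

Earlier backlog bounds under reconfiguration delay concern servers with finitely many schedules. Wang, Maguluri and Javidi [3] analyze Adaptive MaxWeight in a heavily loaded switch. For a server that handles one queue at a time, Hsieh, Hou and Liu [4] come arbitrarily close to the exponent of the $\Omega(1/\epsilon)$ lower bound. In polling systems, setup times contribute to the leading term of the backlog. See the work decomposition of Boxma and Groenendijk [5] and the two-class control problem of Reiman and Wein [6]. Theorem 1(c) below is a version of that classical phenomenon, included for comparison. We know of no earlier result that gives the order of $B_\Delta^*-B_0^*$ when capacity is divisible.

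Several ideas that we use have precedents. Occasional renegotiation of a constant service rate is due to Grossglauser, Keshav and Tse [7]. Revising allocations at spaced review times underlies Harrison's discrete-review policies [8]. Shah, Walton and Zhong [9] control a switched network by tracking a simulated one. Closest to our construction, Towles and Dally [10] emulate an overhead-free switch frame by frame and pay for the outages with speedup. No speedup is available here. We instead couple the real arrivals with a slower virtual arrival process, using the central limit theorem of Zhai [11].

Our lower bounds start from the workload identity of Kingman [12], in the drift form used by Eryilmaz and Srikant [13]. The cube root arises from the same balance between holding and intervention costs as in the cash management model of Miller and Orr [14].

## IV. Impact of Reconfiguration Delay

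The lower bounds already hold for the smallest network in which commodities compete.

**Assumption 2 (shared resource).** The network has one resource, of maximum capacity $1$. It serves two commodities, which leave after service and have requirements $\rho_1\le\rho_2$. The work arrivals $b_i(t)=\rho_ia_i(t)$ are independent across $i$ and have variance at least $\sigma^2>0$. Their means $\nu_i$ satisfy $\nu_1+\nu_2=1-\epsilon$ with $\epsilon>0$.

A link carrying two commodities has $\rho_1=\rho_2$. A node hosting two functions with different processing requirements has $\rho_1<\rho_2$. The slack in the sense of Section II-C is $\epsilon/(\rho_1+\rho_2)$.

**Theorem 1.** *Under Assumptions 1 and 2 there are $c,z_0>0$, depending only on $\rho_1,\rho_2,a_{\max},\sigma$, with the following property. Suppose that the reconfiguration delay is at least $\delta$, where $\delta\ge1$ is an integer and $\delta\epsilon\le z_0$.*

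*(a) Every policy satisfies $B(\pi)\ge B_0^*+c\,\delta\log\frac1{\delta\epsilon}$.*

*(b) If $\rho_1<\rho_2$, every policy satisfies $B(\pi)\ge B_0^*+c\,\delta^{1/3}\epsilon^{-2/3}$.*

*(c) Every policy that gives a positive rate to at most one commodity in each slot satisfies $B(\pi)\ge B_0^*+c\,\delta/\epsilon$.*

The proof is in Appendix D. Part (c) covers ADCNC for every choice of its control parameter and threshold function.

The intuition is as follows. Under fixed rates, a queue cannot stay positive and of order $s$ for much longer than $s^2$ slots. Keeping it there requires reconfigurations that waste a fraction $\delta/s^2$ of the capacity. If $\rho_1<\rho_2$, the overhead-free optimum keeps queue 1 nearly empty. Holding it at level $s$ adds about $s$ to the backlog directly, and about $\delta/(\epsilon s)^2$ through lost capacity. Balancing the two terms gives (b). If $\rho_1=\rho_2$, the position of the work does not matter. Each geometric scale of the total workload between $\delta$ and $1/\epsilon$ then contributes order $\delta$, which gives (a).

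## V. Dynamic Cloud Network Control by Emulation

We now show that, up to a logarithmic factor, no network is worse than the node in Theorem 1(b). Let the integer $\delta\ge1$ bound all reconfiguration delays, and let $\eta$ bound all reconfiguration costs. Let the arrivals have slack $\epsilon$, with $\delta\epsilon\le1/3$.

### A. Emulation Policy

Put $z=\delta\epsilon$, $\ell=\log(1/z)$ and $\theta=(z\ell)^{1/3}$, so that $z^{1/3}\le\theta<1$. Define
$$d=\delta+1,\qquad D=\Big\lceil\frac{2(A+1)d}{\epsilon}\Big\rceil,\qquad N=\Big\lceil\frac D\theta\Big\rceil,\qquad T=N+D,$$
$$\alpha=\sqrt{T/N},\qquad m=T-\alpha N,\qquad V=\lceil\theta/\epsilon\rceil .$$
Since $N\le\sqrt{TN}\le(T+N)/2$, we have $D/2\le m\le D$. Hence
$$m\epsilon\ge(A+1)d,\qquad \frac mT\le\theta,\qquad \alpha\le1+\theta,\qquad \delta\le V\le T,\qquad T\ell\le CV^2.\tag{2}$$

The policy simulates a given overhead-free policy $\pi$ for $N$ virtual slots in every $T$ real slots. Let $S$ and $S'$ be centered sums of $T$ and $N$ independent arrival vectors, respectively. By the choice of $\alpha$, the vectors $S$ and $\alpha S'$ have the same covariance. Fix a coupling that minimizes $\mathbb E\|S-\alpha S'\|_2^2$.

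Frame $j\ge0$ consists of the real slots $jT,\dots,(j+1)T-1$. At the start, run $\pi$ on fresh virtual arrivals for a number of slots drawn uniformly from $\{0,\dots,N-1\}$. In frame $0$, deliver the total flow $F_{-1}=(T-d)\mu^\epsilon$. At the end of each frame $j$:

1. Compute the centered sum $S_j$ of the real arrivals in the frame.
2. Sample $S_j'$ given $S_j$ from the coupling. Then sample $N$ virtual arrival vectors, conditioned on having centered sum $S_j'$.
3. Continue the simulation of $\pi$ on these arrivals. Let $\bar\mu_j$ be its average rate vector over the $N$ slots.
4. In frame $j+1$, use the schedule of Lemma 1 below to deliver the total flow
$$F_j=\alpha N\bar\mu_j+(m-d)\mu^\epsilon\in(T-d)\mathcal M .\tag{3}$$

Fluctuations grow like the square root of time. The virtual flow therefore needs to be magnified only by $\alpha$, although the real frame is $\alpha^2$ times longer. This frees $m$ slots per frame, and the slack collected in those slots pays for the outage.

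### B. Performance Analysis

Let $\check w_r$ be the lower convex envelope of the points $(C_r(k),w_r(k))$, and put
$$\check h(\mu)=\sum_r\big[\check w_r(x_r(\mu))+e_rx_r(\mu)\big].$$
This function is convex and nonnegative on $\mathcal M$, and $\check h(0)=0$. Any slot that provides rates $\mu$ costs at least $\check h(\mu)$.

**Lemma 1.** *For every $F\in(T-d)\mathcal M$ there is a schedule for one frame with the following properties, whatever the initial state of the resources. The rates $\hat\mu$ sum to $F$ over the frame. For each $t\le T$, their sum over the first $t$ slots is within $CV$ of $(t/T)F$. The total cost is at most $T[\check h(F/T)+C(d+\eta)/V]$.*

The proof is in Appendix A. It leads to the following guarantee.

**Theorem 2.** *Suppose that Assumption 1 holds with slack $\epsilon$, and that $\delta\epsilon\le1/3$. For every policy $\pi$ of the overhead-free network, the emulation policy $\pi'$ under overhead $\Delta$ satisfies*
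$$h(\pi')\le h(\pi)+C(1+\eta)\theta,\qquad B(\pi')\le(1+\theta)B(\pi)+C\theta/\epsilon.\tag{4}$$
*In particular,*
$$0\le B_\Delta^*-B_0^*\le C\Big(\delta\log\frac1{\delta\epsilon}\Big)^{1/3}\epsilon^{-2/3}.\tag{5}$$
*The constant $C$ depends only on the overhead-free network and on $a_{\max}$.*

The proof is in Appendix B. It needs no resource pooling condition and no description of an optimal overhead-free policy.

Suppose that $\delta\epsilon\to0$ and $\eta$ stays bounded. By (4), any family of overhead-free policies with backlog $O(1/\epsilon)$ is matched up to $o(1)$ in both $h$ and $\epsilon B$. Thus the invariance in [1, Theorem 1] extends to the whole heavy-traffic tradeoff between cost and backlog.

The condition $\delta\epsilon\to0$ cannot be weakened in general. On the shared resource, if the delay is at least a constant times $1/\epsilon$, then Theorem 1(a), applied with a smaller $\delta$ if necessary, gives a price of $\Omega(1/\epsilon)$.

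## VI. Extensions

### A. A Feedback Policy for the Shared Resource

On the shared resource, reconfiguring in response to the queues attains the lower bounds. Let $X_i=\rho_iQ_i$ be the work of commodity $i$, let $W=X_1+X_2$, and let $x_i=\rho_i\mu^{(i)}$ be its configured work rate. Set
$$s=\begin{cases}1/\epsilon,&\rho_1=\rho_2,\\ \delta^{1/3}\epsilon^{-2/3},&\rho_1<\rho_2,\end{cases}\qquad \phi(W)=\min\{W,s\},\qquad y_0=\Gamma\delta,$$
where $\Gamma$ is a sufficiently large constant. All resource units stay active. After an initial reconfiguration to the hold rates, the policy alternates between two modes.

- **Hold.** Use the rates $x_i=\nu_i+\epsilon/2$. At the start of each slot with $W\ge y_0$, test the queues. If $X_2<1$ or $X_1\ge s$, begin a correction for commodity 1. Otherwise, if $X_1<1$, begin a correction for commodity 2.
- **Correction for commodity $i$.** Reconfigure to $x_i=1$. Serve until $X_1-\phi(W)/2$ reaches zero or changes sign, or until $X_i<1$. Then reconfigure to the hold rates, and return to hold mode when the resource is available.

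**Theorem 3.** *Under Assumptions 1 and 2 there are $\Gamma,C,z_0>0$, depending only on $\rho_1,\rho_2,a_{\max},\sigma$, with the following property. If the reconfiguration delay is $\delta\ge1$ and $\delta\epsilon\le z_0$, then the feedback policy satisfies*
$$B(\pi)-B_0^*\le\begin{cases}C\,\delta\log\frac1{\delta\epsilon},&\rho_1=\rho_2,\\[2pt] C\,\delta^{1/3}\epsilon^{-2/3},&\rho_1<\rho_2.\end{cases}$$

The proof is in Appendix E. Theorems 1 and 3 determine the price of reconfiguration on the shared resource up to constant factors, jointly in $\delta$ and $\epsilon$.

### B. Scope of the Results

(1) *Weighted backlog.* The proof of (4) bounds each queue separately. Theorem 2 therefore holds for any fixed nonnegative weighting of the queues.

(2) *Information.* The lower bounds allow centralized policies that know all parameters. Our policies use more information than ADCNC does. The emulation policy is centralized and uses the delays and the arrival distribution, and we make no claim about its computational cost. The feedback policy uses $\delta$ and the arrival rates.

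(3) *Partial reconfiguration.* Theorem 1 relies on the full-outage model of [1]. It is not claimed for resources that keep working while their split changes.

## VII. Conclusion

When capacity can be split among commodities, a reconfiguration delay $\delta=o(1/\epsilon)$ changes the optimal backlog of a cloud network by only $o(1/\epsilon)$. The worst-case price has order $\delta^{1/3}\epsilon^{-2/3}$ up to a factor $\ell^{1/3}$, and on a link with two commodities it is only logarithmic in $1/\epsilon$. We leave open whether the factor $\ell^{1/3}$ in (5) can be removed for all networks, and whether a distributed policy without statistical information can attain (5).

## Appendix

### A. Proof of Lemma 1

We schedule each resource $r$ separately, as a sequence of *runs*. A run selects the idle configuration $(0,0)$ for $d-\delta_r\ge1$ slots and then keeps one prescribed configuration. Its first $d$ slots carry no flow and no operating cost. Its remaining slots, which we call active, provide the prescribed rates. A run involves at most two reconfigurations.

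Let $f=F_r/T$, let $x$ be the load of $f$, and put $\bar C=C_r(K_r)$. If $x=0$, stay idle. Otherwise there are two cases.

*Case $x>(1-2d/V)\bar C$.* Use one run with configuration $(K_r,F_r/(T-d))$, which is feasible by assumption. The cumulative flow deviates from $tf$ by at most $Cd\le CV$. Since $\check w_r$ is Lipschitz and $\check w_r(\bar C)=w_r(K_r)$, the allocation cost is at most $T[\check w_r(x)+Cd/V]$.

*Case $0<x\le(1-2d/V)\bar C$.* Here $V>2d$. Cut the frame into blocks with lengths in $[V,2V)$. For a block of length $L$, put $x'=Lx/(L-2d)\le\bar C$. Choose $k\ge k'$ and $\beta\in[0,1]$ with
$$(x',\check w_r(x'))=\beta\,(C_r(k),w_r(k))+(1-\beta)\,(C_r(k'),w_r(k')).$$
Use two runs, with $L-2d$ active slots in total. Activate $k$ units in $\lceil\beta(L-2d)\rceil$ of these slots and $k'$ units in the others. Their total capacity is at least $Lx$, so rate vectors proportional to $f$ can deliver exactly $Lf$. The allocation cost of the block is at most
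$$(L-2d)\check w_r(x')+w_r(K_r)\le L\check w_r(x)+Cd,$$
because $(L-2d)(x'-x)=2dx$. The deviation from $tf$ vanishes at block boundaries, so it is always at most $CV$.

In both cases the flow cost is $Te_rx$, and there are at most $4T/V$ reconfigurations. Summing over resources proves the lemma. ∎

### B. Proof of Theorem 2

We use two published results.

- **Zhai [11, Theorem 1.1].** A sum of $L$ i.i.d. centered vectors in $\mathbb R^n$, each of norm at most $b$, is within quadratic Wasserstein distance $5\sqrt n\,b(1+\log L)$ of the centered Gaussian with the same covariance.
- **Kingman [12].** A random walk from $0$ with i.i.d. increments of mean $-g<0$ and variance $\varsigma^2$ has expected supremum at most $\varsigma^2/(2g)$.

**The simulation.** Since $S$ and $\alpha S'$ have the same covariance, Zhai's bound and the triangle inequality give
$$\mathbb E\|S_j-\alpha S_j'\|_2^2\le C(1+\log T)^2\le C\sqrt T\le CV.\tag{6}$$
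Each virtual block is generated from its own real frame and fresh randomness. Hence the pairs $(S_j,S_j')$ are i.i.d. Also, the virtual arrivals are i.i.d. with the correct law and independent of the random initial offset. The simulation is therefore an exact copy of the overhead-free network under $\pi$.

Let $q_j$ be the virtual queue vector at the start of virtual block $j$. Averaging over the offset, and using the convexity of $\check h$, we get
$$\limsup_{J\to\infty}\frac1J\sum_{j<J}\mathbb E\|q_j\|_1\le B(\pi),\qquad \limsup_{J\to\infty}\frac1J\sum_{j<J}\mathbb E\,\check h(\bar\mu_j)\le h(\pi).\tag{7}$$

**Cost.** By (3), $F_j/T$ is a convex combination of $\bar\mu_j$, $\mu^\epsilon$ and $0$, with weight at most $\theta$ on $\mu^\epsilon$. So $\check h(F_j/T)\le\check h(\bar\mu_j)+C\theta$. Moreover $1/V\le d/V\le2z/\theta\le2\theta$. Lemma 1 and (7) now give the cost bound in (4).

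**Service in one frame.** Dropping the positive part in (1) and summing over a virtual block gives
$$NG\bar\mu_j\ge N\lambda+q_j-q_{j+1}+S_j'.$$
Since $\lambda+\epsilon\mathbf 1\le A\mathbf 1$ and $m\epsilon\ge(A+1)d$, we also have $(m-d)G\mu^\epsilon\ge m\lambda+d\mathbf 1$. Therefore
$$GF_j=T\lambda+d\mathbf 1+\alpha(q_j-q_{j+1}+S_j')+g_j,\qquad g_j\ge0.\tag{8}$$
As $T\ge m$, this also holds for $j=-1$, with $q_{-1}=q_0$ and $S_{-1}'=0$.

**A pathwise bound.** Fix one queue, and read all vectors as their entries for this queue. Let $H(t)=\sum_{\tau<t}(a(\tau)-G\hat\mu(\tau))$. If the positive part in (1) truncates at slot $\tau$, then $Q(\tau+1)\le A+H(\tau+1)-H(\tau)$. In all other slots, $Q$ and $H$ have the same increment. Hence
$$Q(t)\le A+\max_{\tau\le t}\,[H(t)-H(\tau)].\tag{9}$$

Write $t=(j+\beta)T$ with $j$ an integer and $0\le\beta<1$. Define
$$\bar q(t)=(1-\beta)q_{j-1}+\beta q_j,\qquad M_j=\sum_{0\le i<j}(S_i-\alpha S_i'),$$
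$$Z_j=\alpha|S_{j-1}'|+\max_{0\le L\le T}\Big|\sum_{\tau=jT}^{jT+L-1}(a(\tau)-\lambda)\Big| .$$
By Lemma 1, the cumulative net service $\sum_{\tau<t}G\hat\mu(\tau)$ is within $CV$ of $\sum_{0\le i<j}GF_{i-1}+\beta GF_{j-1}$. Substituting (8) and telescoping gives
$$H(t)=\alpha\bar q(t)-\alpha q_0+M_j-\frac{d\,t}T-\bar g(t)+R(t),\qquad |R(t)|\le Z_j+CV,$$
where $\bar g(t)=\sum_{0\le i<j}g_{i-1}+\beta g_{j-1}$ is nondecreasing. If $\tau$ lies in frame $i\le j$, then $(t-\tau)/T\ge j-i-1$. Since $\bar q\ge0$ and $d\le2V$, (9) yields
$$Q(t)\le\alpha\bar q(t)+CV+\max_{i\le j}\Big[M_j-M_i-\frac d2(j-i)\Big]+2\max_{i\le j}\Big[Z_i-\frac d2(j-i)\Big].\tag{10}$$
Here we bounded $Z_j$ by the last maximum.

**Expectations.** By time reversal, Kingman's bound and (6), the first maximum in (10) has mean at most $CV$.

For the second, Hoeffding's lemma, Doob's maximal inequality and the Cauchy–Schwarz inequality give $\mathbb Ee^{\gamma Z_i}\le Ce^{CT\gamma^2}$ for all $\gamma>0$. Bounding the maximum of exponentials by their sum and applying Jensen's inequality,
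$$\mathbb E\max_{i\le j}\Big[Z_i-\frac d2(j-i)\Big]\le\frac1\gamma\log\frac{Ce^{CT\gamma^2}}{1-e^{-\gamma d/2}}.$$
Take $\gamma=\ell/V$. Then $T\gamma^2\le C\ell$ by (2), and $\gamma d\ge\delta/V\ge z/2$. So the right side is at most $C\ell/\gamma=CV$.

Thus $\mathbb EQ(t)\le\alpha\,\mathbb E\bar q(t)+CV$ for all $t$. Each $q_j$ with $j\ge1$ has total weight $T$ in $\sum_t\bar q(t)$. Summing over queues and using (7) gives $B(\pi')\le\alpha B(\pi)+CV$, which completes the proof of (4).

Finally, consider the overhead-free policy that maximizes $Q^{\top}G\mu$ over $\mathcal M$. Under it, the conditional drift of $\|Q\|_2^2$ is at most
$$C+2Q^{\top}(\lambda-G\mu^\epsilon)\le C-2\epsilon\|Q\|_1.$$
Hence $B_0^*\le C/\epsilon$. Taking the infimum over $\pi$ in (4) gives (5). ∎

### C. Workload Lemmas for the Shared Resource

From now on Assumptions 1 and 2 hold, and constants depend only on $\rho_1,\rho_2,a_{\max},\sigma$. We take $z_0$ small, so $\epsilon\le z_0$ is small too. We keep the notation $z=\delta\epsilon$ and $\ell=\log(1/z)$, and use $X_i$, $W$, $x_i$ from Section VI-A.

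Enlarge $A$ so that $b_i\le A$. Then $\nu_i\ge\nu_0:=\sigma^2/A$, and so $\nu_i\le1-\nu_0$. The backlog is
$$\|Q\|_1=W/\rho_2+\kappa X_1,\qquad \kappa=1/\rho_1-1/\rho_2\ge0.\tag{11}$$
Let the *waste* $u(t)\in[0,1]$ be $1$ minus the work actually served in slot $t$. Put $\zeta=b_1+b_2-1$ and $v=\mathbb E\zeta^2\in[2\sigma^2,4A^2]$. Then $W(t+1)=W(t)+u(t)+\zeta(t)$, so $W$ changes by at most $2A$ per slot. Let $\mathcal F_t$ be the history up to and including the decision at slot $t$. Expanding the square gives
$$\mathbb E[W(t+1)^2-W(t)^2\mid\mathcal F_t]=v-2\epsilon W(t)+2u(t)W(t)+u(t)^2-2\epsilon u(t).\tag{12}$$

**Lemma 2.** *Under any policy and any initial state, $\limsup_t\mathbb P(W(t)\le y)\le C\epsilon y$ for all $y\ge1$.*

*Proof.* We have $W(t)\ge\max_{0\le\tau\le t}\sum_{\tau\le t'<t}\zeta(t')$. By time reversal, the limit superior is at most $\mathbb P(M\le y)$, where $M$ is the supremum of a random walk with increments $\zeta$.

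Put $\gamma=3\epsilon/\sigma^2\le1$. Since $\zeta\ge-1$,
$$\mathbb Ee^{\gamma\zeta}\ge1-\gamma\epsilon+\gamma^2ve^{-\gamma}/2\ge1.$$
So the exponential of $\gamma$ times the walk, stopped when the walk first exceeds $y$, is a bounded submartingale. It tends to $0$ on $\{M\le y\}$. Hence $1\le e^{\gamma(y+2A)}\mathbb P(M>y)$, and $\mathbb P(M\le y)\le\gamma(y+2A)$. ∎

**Lemma 3.** *We have $|B_0^*-v/(2\rho_2\epsilon)|\le C$. For any reconfiguration delay and any policy $\pi$ with $B(\pi)<\infty$, there is a stationary process with the following properties. It obeys the queue dynamics and the outage rule, its arrivals from slot $t$ on are independent of $\mathcal F_t$, and $\mathbb E\|Q\|_1\le B(\pi)$. It satisfies $\mathbb Eu=\epsilon$ and*
$$B(\pi)-B_0^*\ge U/\rho_2+\kappa\,\mathbb EX_1-C,\qquad U:=\mathbb E[uW]/\epsilon.\tag{13}$$
*If $\pi$ serves one commodity at a time, so does the stationary process.*

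*Proof.* Record in each slot $X$, $x$, $b$, and the indicators of reconfiguration and availability. Start this sequence at a uniformly random slot in $\{0,\dots,t-1\}$. Since $B(\pi)<\infty$, the resulting laws are tight, and any weak limit point as $t\to\infty$ is stationary.

The following conditions are closed, so they pass to the limit: the queue recursion; the constancy of $x$ between marked reconfigurations; the outage after a marked reconfiguration; and, where applicable, $x_1x_2=0$. Independence also passes to weak limits. Fatou's lemma gives $\mathbb E\|Q\|_1\le B(\pi)$.

Stationarity of $W$ gives $\mathbb Eu=\epsilon$. The increment of $W^2$ is integrable because $\mathbb EW<\infty$. It has mean zero, as one sees by truncating $W^2$ and using dominated convergence. So (12) gives
$$\mathbb EW=\frac v{2\epsilon}+U+\frac{\mathbb Eu^2}{2\epsilon}-\epsilon.\tag{14}$$
Applied with zero delay, (11) and (14) show that $B_0^*\ge v/(2\rho_2\epsilon)-C$.

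For the reverse bound, use the overhead-free priority rule $x_1=\min\{X_1,1\}$, $x_2=1-x_1$. Then $W$ and $X_1$ each evolve as a queue with a unit-rate server, and their means increase to finite stationary values. The drift of $X_1$ above level $1$ is at most $-\nu_0$, so $\mathbb EX_1\le C$. Waste occurs only when $W<1$, so $U\le1$, and (14) gives $\mathbb EW\le v/(2\epsilon)+2$. This proves the first claim. Now (13) follows from (11) and (14). ∎

Let $Y_i(t)=\sum_{\tau<t}(b_i(\tau)-\nu_i)$. For an integer $s$, define the events
$$E_i^{\pm}=\Big\{\pm Y_i(s^2)\ge5s,\quad \max_{t\le2s^2}|Y_1(t)+Y_2(t)|\le s/4\Big\}.$$
On these events the traffic mix shifts while the total arriving work stays close to its mean.

**Lemma 4.** *There are constants $p>0$ and $s_0$ such that each of the four events $E_i^\pm$ has probability at least $p$ for all $s\ge s_0$.*

*Proof.* Otherwise there is a sequence of arrival laws, with $s\to\infty$, along which one of the four probabilities tends to zero. Pass to a subsequence on which both variances converge. By the invariance principle for bounded triangular arrays, $(Y_1,Y_2)(s^2\,\cdot)/s$ converges on $[0,2]$ to a planar Brownian motion with nonsingular covariance. The paths that satisfy the defining inequalities strictly form a nonempty open set, which has positive probability under the limit. This is a contradiction. ∎

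### D. Proof of Theorem 1

Assume $B(\pi)<\infty$ and work with the stationary process of Lemma 3. The proof of Lemma 2 applies to it, so $\mathbb P(W\le y)\le C\epsilon y$ for $y\ge1$. Fix $y_1=c/\epsilon$ with $c\le1/8$ small enough that $\mathbb P(W\le y_1)\le1/4$. Each of the three claimed excesses tends to infinity as $z\to0$. Additive constants such as the one in (13) can therefore be absorbed by decreasing $z_0$.

**Forced waste.** Let $s$ be an integer with $\max\{s_0,8A,\delta\}\le s\le y_1/2$. Let $\mathcal L$ be the event $\sum_{t<2s^2}u(t)\ge\delta$. It occurs in each of the following cases.

1. A reconfiguration takes place in one of the slots $1,\dots,s^2$.
2. $x_1(0)+x_2(0)\le1-1/s$.
3. For some $i$, we have $X_i(0)\le2s$ and $x_i(0)\ge\nu_i-1/s$, and $E_i^-$ occurs.

Case 1 follows from the outage rule. If case 1 fails, the configured rates stay at $x(0)$ through slot $s^2$. Case 2 then wastes at least $s$. In case 3, the work of commodity $i$ served in the first $s^2$ slots is at most
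$$2s+\nu_is^2-5s\le x_i(0)s^2-2s.$$
The other commodity receives at most $(1-x_i(0))s^2$, so at least $2s$ is wasted.

Call a slot $t<2s^2$ *early* if less than $\delta$ is wasted in slots $0,\dots,t-1$. On $\mathcal L$, the early slots carry waste at least $\delta$. Since $2\epsilon s^2\le s/4$, on any of the events $E_i^\pm$ every early slot satisfies
$$W(0)-s/2\le W(t)\le W(0)+5s/4.\tag{15}$$

**Part (a).** Take $s$ as above, and suppose also that $s\ge4U$. We first show that $W$ spends enough time in $[s,2s]$.

Let $f$ be continuously differentiable, with $f'=-s/2$ below $5s/4$, $f'=0$ above $7s/4$, and $f'$ linear in between. Since $s/4\ge2A$, stationarity and Taylor's formula give
$$0\le\mathbb E[f'(W)(u-\epsilon)]+2A^2\,\mathbb P(s\le W\le2s).$$
We have $\mathbb E[u;W\le s]\ge\epsilon-\epsilon U/s\ge3\epsilon/4$ and $\mathbb P(W\le2s)\le1/4$. So the first term is at most $-\frac s2\cdot\frac{3\epsilon}4+\frac s2\cdot\frac\epsilon4=-\epsilon s/4$. Thus
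$$\mathbb P(s\le W\le2s)\ge\frac{\epsilon s}{8A^2}.\tag{16}$$

Condition on $\mathcal F_0$, with $W(0)\in[s,2s]$. Either case 2 holds, and we put $i=1$, or some $i$ satisfies $x_i(0)\ge\nu_i-1/s$. In both situations $E_i^-$ implies $\mathcal L$, and it has conditional probability at least $p$. By (15), the early slots then have $W\in[s/2,4s)$. Stationarity and (16) give
$$2s^2\,\mathbb E\big[uW;\ s/2\le W<4s\big]\ge\frac{\epsilon s}{8A^2}\cdot p\cdot\delta\cdot\frac s2 .$$
So the range $[s/2,4s)$ contributes at least $c\delta$ to $U$. These ranges are disjoint as $s$ runs over the powers of $8$.

If $U\ge\delta z^{-1/2}$, then $U\ge\delta\ell$. Otherwise, for small $z$, every power of $8$ between $4\delta z^{-1/2}$ and $y_1/2$ is admissible. The ratio of these endpoints is a constant times $z^{-1/2}$, so there are at least $c\ell$ such powers. In both cases $U\ge c\delta\ell$, and (13) proves (a).

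**Part (b).** Now $\kappa>0$. Take $s=\lceil\delta^{1/3}\epsilon^{-2/3}\rceil$. It is admissible for small $z$, because $s\ge\delta z^{-2/3}$ and $\epsilon s\le2z^{1/3}$.

If $\mathbb P(X_1>s)>p/4$, then $\mathbb EX_1\ge ps/4$, and (13) proves the claim. Otherwise the event $\{X_1(0)\le s,\ W(0)>y_1\}$ has probability at least $1/2$. Intersect it with $E_1^-$ when $x_1(0)\ge\nu_1$, and with $E_1^+$ when $x_1(0)<\nu_1$. The result has probability at least $p/2$. Intersect it further with $\{X_1(s^2)\le s\}$. By stationarity, probability at least $p/4$ remains.

On the remaining event, $\mathcal L$ occurs. If $x_1(0)\ge\nu_1$, this is case 3. If $x_1(0)<\nu_1$, case 1 must hold, since unchanged rates would give $X_1(s^2)\ge Y_1(s^2)\ge5s$. By (15), the early slots have $W\ge y_1/2$. Hence
$$2s^2\epsilon U=\mathbb E\sum_{t<2s^2}u(t)W(t)\ge\frac p4\cdot\delta\cdot\frac{y_1}2 .$$
This gives $U\ge c\delta/(\epsilon s)^2\ge c\,\delta^{1/3}\epsilon^{-2/3}$, and (13) proves (b).

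**Part (c).** Put $y=4\mathbb EW+\delta$ and $L=\lceil4y/\nu_0\rceil$. By (14), $y\ge c/\epsilon$. By the inequalities of Markov and Kolmogorov, with probability at least $1/4$ we have
$$y_1<W(0)\le y\qquad\text{and}\qquad\max_{i,\ t\le2L}|Y_i(t)|\le C\sqrt y\le y.$$

On this event the first $2L$ slots waste at least $\delta$. This is clear if a reconfiguration occurs in slots $1,\dots,L$. Otherwise at most one commodity is served in the first $L$ slots. It supplies at most $2y+(1-\nu_0)L$ work, so at least $2y$ is wasted. Since $\mathbb Eu=\epsilon$, we get $2L\epsilon\ge\delta/4$. For small $\epsilon$, this implies $\mathbb EW\ge c\delta/\epsilon$.

If $\mathbb EW\ge v/\epsilon$, Lemma 3 gives $B(\pi)-B_0^*\ge\mathbb EW/(2\rho_2)-C$, which proves the claim. Otherwise $y$ and $L$ are at most $C/\epsilon$. On the same event, $W$ then falls by at most $2\epsilon L+2C\sqrt y\le y_1/2$ during the first $2L$ slots. So $2L\epsilon U\ge\delta y_1/8$, which gives $U\ge c\delta/\epsilon$. Now (13) proves (c). ∎

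### E. Proof of Theorem 3

Here $s$ is as in Section VI-A. We choose $\Gamma$ large first and then $z_0$ small. In particular,
$$100A\delta\le y_0\le\delta z^{-2/3}\le s\le1/\epsilon.$$
Put $g=X_1-\phi(W)/2$. It changes by at most $2A$ per slot. A correction for commodity 1 starts with $g\ge y_0/2-1$, and one for commodity 2 starts with $g\le1-y_0/2$. So $g$ keeps its sign during the first outage of a correction. Each correction ends almost surely, because the served queue has negative drift.

**Step 1: the waste of a correction.** No waste occurs in a hold slot with $W\ge y_0$, or while a correction is serving. So all waste at levels $W\ge y_0$ occurs in the two outages of some correction.

Let a correction start with $W=y\ge y_0$. Each outage raises $W$ by at most $2A\delta$, and $W$ is a nonnegative supermartingale between the two outages. The conditional mean of $\sum uW$ over the correction is therefore at most
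$$2\delta(y+4A\delta)\le4\delta y.\tag{17}$$

**Step 2: a long hold follows.** We claim that, with conditional probability at least $1/4$, this correction is followed by at least $c\,\phi(y)^2$ consecutive hold slots with $W\in[y/4,4y]$.

Let $L=\lceil4y/\nu_0\rceil$. For large $\Gamma$, Kolmogorov's inequality shows that with probability at least $1/2$ both centered arrival sums stay within $y/8$ of zero for the next $L$ slots. On this event, $W$ stays in $[y/2,2y]$ until the service stops or $L$ slots have passed. In $L$ slots the unserved queue would collect at least $\nu_0L-y/8>2y$ work. So the service stops earlier, at some workload $y'\in[y/2,2y]$.

Put $\phi'=\phi(y')\ge y_0/2$. As $\phi'\ge2$, a served queue below $1$ would imply that $g$ has changed sign. Hence $|g|\le2A$ when the service stops. After the second outage, therefore,
$$|X_1-\phi'/2|\le\phi'/16,\qquad X_2\ge\phi'/2-\phi'/16,\qquad |W-y'|\le\phi'/8.$$

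In a hold slot with both $X_i\ge1$, each $X_i$ changes by $b_i-\nu_i-\epsilon/2$. Consider the next $\lfloor c\phi'^2\rfloor$ slots, with $c$ small. The accumulated drift of each $X_i$ is at most $\phi'/16$, since $\epsilon\phi'\le1$. By Kolmogorov's inequality, both centered sums stay within $\phi'/16$ of zero with probability at least $1/2$. In that case, throughout these slots,
$$\phi'/4\le X_1\le3\phi'/4,\qquad X_2\ge\phi'/4,\qquad |W-y'|\le y'/2.$$
No correction is triggered. Since $\phi'\ge\phi(y)/2$, the claim follows.

**Step 3: the average workload.** Define
$$\psi(W)=\frac W{\phi(W)^2}\,\mathbb 1_{\{W\ge y_0/4\}}\le\frac W{s^2}+\frac{\mathbb 1_{\{W\ge y_0/4\}}}W.$$
The hold slots in Step 2 satisfy $\sum\psi(W)\ge cy$. Let $\tau_1<\tau_2<\cdots$ be the starting times of the corrections. For every correction that starts before $t$, except the last, the hold slots that follow it also lie before $t$. With $W^*(t)=\max_{\tau\le t}W(\tau)$, Step 2 therefore gives
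$$\mathbb E\sum_{j:\,\tau_j<t}W(\tau_j)\le C\sum_{\tau<t}\mathbb E\,\psi(W(\tau))+4\,\mathbb EW^*(t).\tag{18}$$

Let $J(t)=\sum_{\tau<t}\mathbb EW(\tau)$. Since $W(0)=0$ and the increments of $W$ are at most $2A$, we have $\sum_{\tau<t}W(\tau)\ge W^*(t-1)^2/(4A)$. Hence
$$\mathbb EW^*(t)\le C\big(1+\sqrt{J(t)}\big),\qquad \sum_{\tau<t}\mathbb Eu(\tau)=\epsilon t+\mathbb EW(t)\le\epsilon t+C\big(1+\sqrt{J(t)}\big).$$
Applying Lemma 2 on each of the $O(\ell)$ dyadic ranges between $y_0/4$ and $1/\epsilon$ gives
$$\limsup_{\tau\to\infty}\mathbb E\big[\mathbb 1_{\{W(\tau)\ge y_0/4\}}/W(\tau)\big]\le C\epsilon\ell.$$

Now sum (12) over $\tau<t$. Use $uW\le y_0u$ when $W<y_0$, and use (17) and (18) otherwise. As $t\to\infty$, this gives
$$\Big(2\epsilon-\frac{C\delta}{s^2}\Big)J(t)\le t\,\big(v+C\delta\epsilon\ell+o(1)\big)+C\delta\big(1+\sqrt{J(t)}\big).$$
Since $\delta/(\epsilon s^2)\le z^{1/3}$, the coefficient on the left is at least $\epsilon$ for small $z$. So $J(t)=O(t)$, and
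$$\limsup_{t\to\infty}\frac{J(t)}t\le\frac v{2\epsilon}+C\delta\ell+\frac{C\delta}{(\epsilon s)^2}.\tag{19}$$

**Step 4: the average of $X_1$.** In hold slots, $X_1<s$. While a correction serves commodity 2, and whenever the service of a correction stops, $X_1\le s/2+2A$. Every correction thus starts with $X_1\le s+A$, and $X_1<2s$ during all outages.

It follows that $X_1\ge2s$ only in slots where commodity 1 is served at rate $1$. The conditional drift of $([X_1-2s]^+)^2$ is therefore at most $C-2\nu_0[X_1-2s]^+$. So the time average of $\mathbb EX_1$ is at most $2s+C$.

Combining this with (11), (19) and Lemma 3 gives
$$B(\pi)-B_0^*\le C\Big(\delta\ell+\frac\delta{(\epsilon s)^2}+\kappa s\Big).$$
If $\rho_1=\rho_2$, then $\kappa=0$ and $s=1/\epsilon$, so the right side is at most $C\delta\ell$. Otherwise $s=\delta z^{-2/3}$, and each of the three terms is at most $C\delta z^{-2/3}=C\delta^{1/3}\epsilon^{-2/3}$. ∎
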